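# A sharp square-root barrier for merit functions of Cartesian semimonotone complementarity problems over nonpolyhedral symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the nonnegative orthant, the Fischer–Burmeister merit function is comparable with the square of the natural residual $r$, and its feasible stationary points are solutions when the Jacobian is semimonotone. We prove that no differentiable merit function has both properties on a nonpolyhedral proper cone. For nonpolyhedral symmetric cones, and more generally nonpolyhedral semialgebraic cones, we determine the exact loss. Suppose that a continuous merit function satisfies $cr^\beta\le\psi\le Cr^\alpha$ at feasible pairs near the origin, with $\beta<2\alpha$. Then it has a strictly feasible nonglobal local minimizer for some smooth problem whose Jacobians are all strictly Cartesian semimonotone. At $\beta=2\alpha$ we give an explicit $C^1$ merit function that satisfies both the Cartesian $E_0$ and the Cartesian $P_0$ stationary point theorems.

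*Keywords:* Generalized complementarity problem; Symmetric cone; Cartesian semimonotone property; Merit function; H-differentiability; Error bound

## 1. Introduction

Let $J$ be an $n$-dimensional Euclidean space. Let $K\subset J$ be a proper cone, that is, a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual. Given $f,g:J\to J$, the generalized complementarity problem asks for $x$ with

$$g(x)\in K,\qquad f(x)\in K^*,\qquad \langle f(x),g(x)\rangle=0. \tag{1.1}$$

We fix an orthogonal decomposition $K=K_1\times\cdots\times K_m$, allowing $m=1$. The main case is the symmetric cone $K=K^*$ of a Euclidean Jordan algebra, decomposed into simple factors; see Ref. [2].

A common approach to (1.1) is to minimize $\Psi(x)=\psi(g(x),f(x))$, where $\psi\ge0$ vanishes exactly at complementary pairs. One wants stationary points of $\Psi$ to be solutions. One also wants $\psi$ to be comparable with the square of the natural residual $r$, since error bounds and fast local convergence rest on this.

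On the orthant, the Fischer–Burmeister function meets both demands. A $P_0$ Jacobian suffices at an arbitrary stationary point, and a semimonotone Jacobian suffices at a feasible one; compare Ref. [5]. Tawhid [4] studied stationary points of generalized problems using the H-differentials of Ref. [3]. For semidefinite and symmetric cones, theorems under Cartesian $P$- and $P_0$-properties appear in Refs. [6–8]. Tang and Ma [1] took the H-differentiable theory to symmetric cones and introduced Cartesian versions $E_0$ and $E$ of the semimonotone properties.

In this paper we determine how far the semimonotone part of this theory can go, whichever merit function is chosen. Call a differentiable $\psi$ *safe* if no linear problem with the Cartesian $E$-property has a strictly feasible stationary point. We prove the following.

1. Let $K$ be a nonpolyhedral symmetric or semialgebraic cone. If a safe $\psi$ satisfies $cr^\beta\le\psi\le Cr^\alpha$ at feasible pairs near the origin, then $\beta\ge2\alpha$. Below this threshold, even a merely continuous $\psi$ has a spurious local minimizer for a smooth nonlinear problem (Theorem 4.3).
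2. The ratio $\beta/\alpha=2$ is attained on every proper cone by a function that also satisfies the Cartesian $P_0$ theorem. The ratio $1$ is attained exactly on polyhedral cones (Theorem 4.4 and Corollary 4.5).
3. On every nonpolyhedral symmetric cone, the Fischer–Burmeister function, the implicit Lagrangian and $r^2$ each have strictly feasible strict local minimizers for an open set of linear problems with the Cartesian $E$-property (Theorem 4.6 and Remark 4.7).

Two ingredients are classical. The contrast between displacements of size $\theta$ and $\theta^2$ on a curved boundary underlies Sturm's error bounds [11], and order properties of projections onto cones were studied by Isac and Németh [12]. Our function with ratio $2$ is a reweighting of the Luo–Tseng function of Refs. [9,10]. We know of no earlier lower bound of the kind in item 1.

Only the opening pages of Ref. [1] were available to us. We therefore state all definitions afresh and make no claim about the exact hypotheses of its individual theorems. Our lower bounds use maps that send $K\setminus\{0\}$ into $\operatorname{int}K^*$, which is much stronger than strict semimonotonicity.

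Section 2 gives the definitions. Section 3 studies the natural residual and constructs two merit functions. Section 4 contains the stationary point analysis, and Section 5 some final remarks.

Throughout, $\Pi$ is the projection onto $K$. We write $b\preceq b'$ when $b'-b\in K^*$, and $b\prec b'$ when $b'-b\in\operatorname{int}K^*$. The map $d\mapsto\langle l,d\rangle k$ is denoted by $k\otimes l$. The letters $c$ and $C$ denote positive constants.

## 2. Preliminaries

A pair $(a,b)$ is *feasible* if it lies in $K\times K^*$, and *strictly feasible* if it lies in the interior of that set. The same terms apply to $x$ through the pair $(g(x),f(x))$. Put

$$\mathcal C=\{(a,b)\in K\times K^*:\langle a,b\rangle=0\},\qquad \phi(a,b)=a-\Pi(a-b),\qquad r=\|\phi\|.$$

A *merit function* is a continuous function $\psi:J\times J\to[0,\infty)$ with zero set $\mathcal C$. A strictly feasible point is never a solution.

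The interiors of $K$ and $K^*$ meet, since a separating vector would be a nonzero element of $K^*\cap(-K)$. We fix a unit vector $p$ in both interiors. We also fix $\gamma\in(0,1]$ such that $K^*$ contains the ball of radius $\gamma$ about $p$.

**Definition 2.1.** A linear map $L:J\to J$

- has the *Cartesian $P_0$-property* if every nonzero $d\in J$ has a block $d_i\ne0$ with $\langle d_i,(Ld)_i\rangle\ge0$;
- has the *Cartesian $E_0$-property* if this holds for every nonzero $d\in K$;
- has the *Cartesian $E$-property* if it holds with strict inequality for every nonzero $d\in K$;
- is *strictly positive* if $\langle d',Ld\rangle>0$ for all nonzero $d,d'\in K$.

A strictly positive map has the Cartesian $E$-property for every decomposition of $K$. If $k,l\in\operatorname{int}K^*$ and $L_0$ is any linear map, then $L_0+Nk\otimes l$ is strictly positive for large $N$.

**Definition 2.2** (Ref. [3])**.** A nonempty set $T_f(x)$ of linear maps is an *H-differential* of $f$ at $x$ if every sequence $x_j\to x$ has a subsequence along which
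$$f(x_j)-f(x)-A(x_j-x)=o(\|x_j-x\|)$$
for some $A\in T_f(x)$.

For differentiable $f$ we take $T_f(x)=\{f'(x)\}$. We always write $u=\nabla_a\psi$ and $v=\nabla_b\psi$. A point $x$ is *stationary* if

$$B^Tu+A^Tv=0\quad\text{for some }A\in T_f(x),\ B\in T_g(x), \tag{2.1}$$

where $u$ and $v$ are evaluated at $(g(x),f(x))$.

**Definition 2.3.** Let $\psi$ be a merit function.

(i) It is *safe* if it is differentiable at strictly feasible pairs and $x\mapsto\psi(x,Lx+q)$ has no strictly feasible stationary point, for every $L$ with the Cartesian $E$-property and every $q\in J$.

(ii) It *has a trap* if $x\mapsto\psi(x,f(x))$ has a strictly feasible local minimizer for some globally Lipschitz $C^\infty$ map $f$ satisfying

$$\langle d',f'(x)d\rangle\ge\|d\|\,\|d'\|\qquad(x\in J,\ d,d'\in K). \tag{2.2}$$

Condition (2.2) gives $\langle x,f(x)-f(0)\rangle\ge\|x\|^2$ on $K$. By the standard existence theorem for coercive maps [15, Section 2.2], problem (1.1) with $g(x)=x$ is then solvable. The local minimizer in (ii) is therefore not global.

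**Definition 2.4.** A point $z_0$ is *curved* if $\Pi$ is $C^3$ near $z_0$ and $D=\Pi'(z_0)$ satisfies $D^2\ne D$. Its associated complementary pair is $a_0=\Pi(z_0)$, $b_0=a_0-z_0$.

Positive multiples of curved points are curved.

For a symmetric cone, let $z_0=\sum_i\lambda_ic_i$ be a spectral decomposition with no zero eigenvalue. Then $\Pi$ is analytic near $z_0$. The map $D$ acts on the Peirce space $J_{ij}$ by the divided difference of $t\mapsto\max(t,0)$ at $\lambda_i,\lambda_j$; see Ref. [13]. Hence

$$\operatorname{rank}(D-D^2)=\sum_{\lambda_i>0>\lambda_j}\dim J_{ij}. \tag{2.3}$$

Such a point is curved as soon as one of its simple components has eigenvalues of both signs. These points exist whenever the symmetric cone is not polyhedral.

## 3. The natural residual and two merit functions

**Lemma 3.1.** *The following hold.*

(i) *We have $(a-\phi,b-\phi)\in\mathcal C$. The map $\phi$ is positively homogeneous, is nonexpansive in each argument, and vanishes exactly on $\mathcal C$. Thus $r$ is comparable with the distance to $\mathcal C$.*

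(ii) *If $(a,b)$ is feasible, then $r(a,b)^2\le\langle a,b\rangle$.*

(iii) *If $(a,b)$ is feasible and $t\ge0$, then $r(a,b+tp)\ge\frac\gamma2r(a,b)$.*

**Proof.** Part (i) follows from Moreau's decomposition and the nonexpansiveness of $\Pi$ and $I-\Pi$.

For (ii), part (i) gives $\langle\phi,b-\phi\rangle=\langle a,b-\phi\rangle\ge0$, and likewise $\langle a-\phi,\phi\rangle\ge0$. These two numbers sum to $\langle a,b\rangle-r^2$.

For (iii), put $\phi_t=\phi(a,b+tp)$. If $\|\phi_t\|<\gamma t$, then $b+tp-\phi_t\succ0$, so $a=\phi_t$ by (i). Moreover $r(a,b)\le\|a\|$, because $r(0,b)=0$. Hence
$$\|\phi_t\|\ge\min\{r(a,b),\gamma t\}.$$
This proves the claim for $t\ge r(a,b)/2$. For smaller $t$, use $\|\phi_t\|\ge r(a,b)-t$. ∎

Since $\Pi$ is the gradient of $\frac12\|\Pi\|^2$, its derivatives are symmetric. At a curved point,

$$Da_0=a_0\ne0,\quad Db_0=0,\quad \Pi''(z_0)(z_0,\cdot)=0,\quad \Pi''(z_0)(b_0,\cdot)=D-D^2. \tag{3.1}$$

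The first two identities follow from $\Pi(sa_0-tb_0)=sa_0$ for $s,t\ge0$. If $a_0$ were zero, the range of $D$ would lie in $K\cap(-K)$, forcing $D=0$. The third identity follows from homogeneity. The fourth follows by differentiating $\Pi'(z)(\Pi(z)-z)=0$.

For $h\in J$, define

$$b(t)=\Pi(z_0+th)-(z_0+th)\in K^*,\qquad \nu=(D^2-D)h.$$

Taylor's formula gives

$$b(t)=b_0+t(D-I)h+O(t^2),\qquad \phi(a_0,b(t))=t\nu+O(t^2). \tag{3.2}$$

**Lemma 3.2.** *Every nonpolyhedral semialgebraic proper cone has a curved point.*

**Proof.** The map $\Pi$ is semialgebraic. It is therefore $C^3$ on a dense open set with finitely many components [16]. Suppose that $D=\Pi'(z)$ satisfies $D^2=D$ throughout this set.

Differentiating in any direction gives $D'D+DD'=D'$. Hence $DD'D=0$ and $(I-D)D'(I-D)=0$. So the symmetric trilinear form $\langle\Pi''(z)(h_1,h_2),h_3\rangle$ vanishes whenever two of its arguments lie in $\operatorname{ran}D$, or two lie in $\ker D$. Decomposing each argument along these two subspaces shows that the form is zero.

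Thus $\Pi$ is affine on each component. By continuity, $\Pi$ agrees at every point with one of finitely many distinct affine maps. The points where two of these maps agree lie in finitely many hyperplanes. On each open cell cut out by the hyperplanes, $\Pi$ equals a single affine map, by connectedness.

It follows that $K=\Pi(J)$ is a finite union of polyhedra. Their finitely many generating points and recession directions generate the cone $K$. So $K$ is polyhedral, a contradiction. ∎

The next two lemmas show that increasing $b$ in the cone order can greatly decrease the residual.

**Lemma 3.3.** *Let $z_0$ be curved and let $U$ be a neighborhood of $(a_0,b_0)$. There are $C_0,\tau>0$ such that, for every small $\theta>0$, some $b,b'\in K^*$ satisfy $b\preceq b'\prec b+\tau p$ and*

$$r(a_0,b')\le C_0\theta^2,\qquad r(a_0,b+tp)\ge\theta\quad(0\le t\le\tau).$$

*All the pairs in this display lie in $U$.*

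**Proof.** Choose $h$ with $\|\nu\|=4/\gamma$. For a fixed small $\varepsilon>0$, put

$$b=b(\theta),\qquad b'=b(\theta)+\varepsilon b(-\theta/\varepsilon),\qquad \tau=\varepsilon(\|b_0\|+1)/\gamma.$$

For small $\theta$ we have $\|\varepsilon b(-\theta/\varepsilon)\|<\gamma\tau$, so the order relations hold. The pairs lie in $U$ if first $\varepsilon$ and then $\theta$ are small enough.

By (3.2), $b'=(1+\varepsilon)b_0+O(\theta^2)$. Since $(a_0,(1+\varepsilon)b_0)\in\mathcal C$, the first estimate follows. Also $r(a_0,b)\ge2\theta/\gamma$ by (3.2), so Lemma 3.1(iii) gives the second. ∎

**Lemma 3.4.** *Let $K$ be any nonpolyhedral proper cone. For every $\varepsilon>0$ there are $a\in K$ and $0\preceq b\preceq b'$ with $r(a,b')<\varepsilon\,r(a,b)$.*

**Proof.** The compact base $S=\{y\in K^*:\langle p,y\rangle=1\}$ is not a polytope. By Straszewicz's theorem [17, Theorem 18.6], it has infinitely many exposed points. Choose distinct exposed points $y_j\to y_\infty$, all different from $y_\infty$, such that the unit vectors
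$$\xi_j=\frac{y_j-y_\infty}{\|y_j-y_\infty\|}$$
converge.

Let $R=\max_{y\in S}\|y\|$ and $\varepsilon'=\varepsilon/(2+2R)$. Take $i$ large and then $j$ much larger. The vector $\zeta=(y_i-y_j)/\|y_i-y_j\|$ then satisfies $\|\zeta-\xi_j\|<\varepsilon'$, and $s:=\|y_j-y_\infty\|\le\|y_i-y_j\|$. Thus $y=y_j+s\zeta$ lies in $S$, and

$$\|y+y_\infty-2y_j\|<\varepsilon's.$$

Since $y_j$ is exposed, there is $a\in K$ with $K^*\cap a^\perp=\mathbb R_+y_j$. For $t>0$, put $b=ty$ and $b'=t(y+y_\infty)$. As $(a,2ty_j)\in\mathcal C$, we have $r(a,b')<\varepsilon'st$.

It remains to bound $r(a,b)$ from below. The vector $\phi_t=\phi(a,ty)$ has norm at most $t\|y\|$, and $(a-\phi_t,\,y-\phi_t/t)\in\mathcal C$. Every limit point $w$ of $\phi_t/t$ as $t\downarrow0$ therefore satisfies $y-w\in\mathbb R_+y_j$. Taking the inner product with $p$ gives
$$y-y_j=w-\langle p,w\rangle y_j,$$
so $\|w\|\ge s/(1+R)$. Hence $r(a,b)\ge st/(2+2R)$ for small $t$. ∎

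We now construct the functions that attain the lower bounds. Each is a sum over the blocks $K_i$, so we give the formula for one block and omit its index. Put

$$a_-=a-\Pi_K(a)\in-K^*,\qquad b_-=b-\Pi_{K^*}(b)\in-K,\qquad \omega(t)=2-\arctan t,$$

and define

$$\psi_1(a,b)=\tfrac12\Big(\max\{\langle a,b\rangle,0\}^2+\omega(\langle p,b\rangle)\|a_-\|^2+\omega(\langle p,a\rangle)\|b_-\|^2\Big).$$

A constant weight $\omega$ would give a Luo–Tseng function. The decreasing weight makes the inequality in (b) below strict, which the $P_0$ theorem needs.

**Proposition 3.5.** *For every proper cone, $\psi_1$ is a $C^1$ merit function with the following properties.*

(a) *On each bounded subset of $J\times J$, $cr^4\le\psi_1\le Cr^2$.*

(b) *If the block $(a_i,b_i)$ is complementary, then $u_i=v_i=0$. Otherwise $\langle u_i,v_i\rangle>0$.*

(c) *At feasible pairs, $v\in K$.*

**Proof.** It suffices to treat one block. Squared distances to closed convex sets are $C^1$, and $\omega$ lies between two positive constants. So $\psi_1$ is a $C^1$ merit function, and its gradient vanishes on $\mathcal C$.

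Write $s=\max\{\langle a,b\rangle,0\}$ and $\delta=\|a_-\|+\|b_-\|$. Both are locally Lipschitz and vanish on $\mathcal C$, which gives the upper bound in (a). Applying Lemma 3.1(ii) to $(a-a_-,b-b_-)$ gives $r\le\delta+(s+C\delta)^{1/2}$ on bounded sets. This yields the lower bound.

The gradients are $u=sb-X$ and $v=sa-Y$, where

$$X=-\omega(\langle p,b\rangle)a_--\tfrac12\omega'(\langle p,a\rangle)\|b_-\|^2p\in K^*,$$

$$Y=-\omega(\langle p,a\rangle)b_--\tfrac12\omega'(\langle p,b\rangle)\|a_-\|^2p\in K.$$

At feasible pairs $v=sa$, which proves (c).

Put $\chi(t)=\omega(t)+\frac t2\omega'(t)$, so that $\chi\ge2-\frac\pi2-\frac14>0$. Using $\langle a,a_-\rangle=\|a_-\|^2$ and the same identity for $b$, we find

$$\langle u,v\rangle=s^3+s\chi(\langle p,b\rangle)\|a_-\|^2+s\chi(\langle p,a\rangle)\|b_-\|^2+\langle X,Y\rangle.$$

All four terms are nonnegative. If $a_-\ne0$, then $X\ne0$ and $Y\in\operatorname{int}K$, so the last term is positive. The case $b_-\ne0$ is symmetric. At a feasible noncomplementary pair, $s>0$. This proves (b). ∎

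**Proposition 3.6.** *If $K$ is polyhedral, there is a $C^1$ merit function $\psi_2$ with $cr^2\le\psi_2\le Cr^2$ on $J\times J$ that satisfies* (b) *and* (c) *at all feasible pairs.*

**Proof.** Again we treat one block. For each face $F$ of $K$, put $F^\triangle=K^*\cap F^\perp$. Choose $x_F$ and $y_F$ in the relative interiors of $F$ and $F^\triangle$, respectively. The linear function
$$\ell_F(a,b)=\langle y_F,a\rangle+\langle x_F,b\rangle$$
is nonnegative on $K\times K^*$, and its zero set there is $F\times F^\triangle$. The union of these zero sets is $\mathcal C$.

Let $s=(\sum_F\ell_F^{-1})^{-1}$ where all $\ell_F>0$, and let $s=0$ elsewhere. Define
$$\psi_2=s^2+\|a_-\|^2+\|b_-\|^2.$$
The function $s$ is comparable with $\min_F\max\{\ell_F,0\}$. Where $s>0$, its gradient $\sum_F(s/\ell_F)^2(y_F,x_F)$ is bounded. Hence $s^2$ is $C^1$.

Hoffman's error bound [15, Section 3.2], applied to each $F\times F^\triangle$, shows that $\psi_2$ is comparable with the squared distance to $\mathcal C$.

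At a feasible noncomplementary pair, $u$ and $v$ are combinations of all the $y_F$ and all the $x_F$, respectively, with positive coefficients. Thus $u\in\operatorname{int}K^*$ and $v\in\operatorname{int}K$. On $\mathcal C$ the gradient vanishes. ∎

## 4. Stationary point analysis

We first show that a decrease of $\psi$ along the cone order produces a trap.

**Lemma 4.1.** *Let $\psi$ be a merit function. Suppose that $a\in K$, $0\preceq b\preceq b'\prec b+\tau p$, and*

$$\psi(a,b')<\min_{0\le t\le\tau}\psi(a,b+tp). \tag{4.1}$$

*Then $\psi$ has a trap.*

**Proof.** Replace $(a,b,b')$ by $(a+\varepsilon p,\,b+\varepsilon p,\,b'+2\varepsilon p)$ with $\varepsilon>0$ small. We may then assume that $a\in\operatorname{int}K$ and $0\prec b\prec b'\prec b+\tau p$, with (4.1) still valid.

We build two increasing curves from $b$ to $b+\tau p$. The first is $y_0(t)=b+t\tau p$, for $t\in\mathbb R$. Choose $\eta\in(0,\frac12)$ with $y_0(\eta)\prec b'\prec y_0(1-\eta)$. On $[\eta,1-\eta]$, replace $y_0$ by the two segments that pass through $b'$ at time $\frac12$. Mollify the result with an even nonnegative kernel of small support.

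This gives a $C^\infty$ curve $y_1$ that equals $y_0$ outside $(0,1)$ and whose derivative stays in a compact subset of $\operatorname{int}K^*$. The point $y_1(\frac12)$ is as close to $b'$ as we wish, so we may rename it $b'$ and keep (4.1).

Choose a closed ball $\mathcal B\subset\operatorname{int}K$ centered at $a$ such that

$$\psi(x,y_0(t))>\psi(a,b')\qquad(x\in\mathcal B,\ 0\le t\le1). \tag{4.2}$$

Let $\sigma:J\to[0,1]$ be $C^\infty$, equal to $1$ at $a$, and zero outside $\operatorname{int}\mathcal B$. Define

$$t(x)=\tfrac12+N\langle p,x-a\rangle,\qquad f(x)=(1-\sigma(x))\,y_0(t(x))+\sigma(x)\,y_1(t(x)).$$

Then

$$f'(x)=N\,k(x)\otimes p+(y_1-y_0)(t(x))\otimes\nabla\sigma(x).$$

Here $k(x)$ lies in a compact subset of $\operatorname{int}K^*$ that does not depend on $N$, and the second term is bounded independently of $N$. Thus $f$ is globally Lipschitz, and (2.2) holds for large $N$.

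Consider the compact set $\Omega=\{x\in\mathcal B:0\le t(x)\le1\}$. On $\Omega$ we have $f(x)\succeq b\succ0$, so all its points are strictly feasible. On $\partial\Omega$ we have $f(x)=y_0(t(x))$, whereas $f(a)=b'$. By (4.2), the minimum of $\psi(x,f(x))$ over $\Omega$ is attained in the interior. ∎

**Lemma 4.2.** *Suppose that $\psi$ has a trap and is differentiable at strictly feasible pairs. Then $\psi(x,Lx+q)$ has a strictly feasible stationary point for some self-adjoint strictly positive $L$ and some $q$. In particular, $\psi$ is not safe.*

**Proof.** At the local minimizer $\bar x$ we have $u+f'(\bar x)^Tv=0$. It suffices to find a self-adjoint strictly positive $L$ with $Lv=-u$, and to put $q=f(\bar x)-L\bar x$.

If $v=0$, then $u=0$, and we take $L=p\otimes p$.

If $0\ne v\in\pm K$, then $-u\in\pm\operatorname{int}K^*$ by (2.2), and we take $L=u\otimes u/\langle-u,v\rangle$.

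Otherwise $\langle v,\cdot\rangle$ takes both signs on $\operatorname{int}K^*$, so it vanishes at some $k\succ0$. Choose a self-adjoint $L_0$ with $L_0v=-u$, and take $L=L_0+Nk\otimes k$ with $N$ large. ∎

**Theorem 4.3.** *A merit function $\psi$ has a trap in each of the following cases.*

(a) *There is a curved point $z_0$ such that $\lambda(r)\le\psi\le\Lambda(r)$ at the feasible pairs near $(a_0,b_0)$. Here $\lambda$ and $\Lambda$ are nondecreasing, and for every $C_0>0$ there are arbitrarily small $\theta>0$ with $\Lambda(C_0\theta^2)<\lambda(\theta)$. This includes the bounds*

$$cr^\beta\le\psi\le Cr^\alpha\qquad\text{with }0<\beta<2\alpha.$$

(b) *The cone $K$ is not polyhedral, and $cr^\alpha\le\psi\le Cr^\alpha$ at the feasible pairs near the origin, for some $\alpha>0$.*

**Proof.** In case (a), Lemma 3.3 gives, for a suitable small $\theta$,

$$\psi(a_0,b')\le\Lambda(C_0\theta^2)<\lambda(\theta)\le\psi(a_0,b+tp)\qquad(0\le t\le\tau).$$

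In case (b), apply Lemma 3.4 with $\varepsilon$ so small that $C\varepsilon^\alpha<c(\gamma/2)^\alpha$. Choose $\tau$ with $b'\prec b+\tau p$. Scale $(a,b,b',\tau)$ down until the assumed bounds apply. Lemma 3.1(iii) then gives (4.1).

In both cases Lemma 4.1 completes the proof. ∎

The proof uses $\psi$ only at feasible pairs, and the trap is strictly feasible. Adding the constraints $x\in K$ or $f(x)\in K^*$ to the minimization therefore does not remove it.

We turn to the matching positive result.

**Theorem 4.4.** *Let $f$ and $g$ be H-differentiable at $x$. Suppose that* (2.1) *holds with $B$ invertible, and put $L=AB^{-1}$. Then $x$ solves* (1.1) *in each of the following cases.*

(i) *$\psi=\psi_1$, and $L$ has the Cartesian $P_0$-property.*

(ii) *$x$ is feasible, $L$ has the Cartesian $E_0$-property, and either $\psi=\psi_1$, or $K$ is polyhedral and $\psi=\psi_2$.*

**Proof.** Stationarity says that $L^Tv=-u$. Suppose that the set $\mathcal I$ of noncomplementary blocks is nonempty. By Propositions 3.5 and 3.6, $v_i\ne0$ exactly for $i\in\mathcal I$. In case (ii), also $v\in K$.

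Let $v^i\in J$ have $i$th block $v_i$ and all other blocks zero. Form the matrix $M=(\langle v^i,Lv^j\rangle)_{i,j\in\mathcal I}$. For a nonzero vector $t\ge0$, the element $d=\sum_jt_jv^j$ satisfies
$$\langle d_i,(Ld)_i\rangle=t_i(Mt)_i.$$
In either case, the hypothesis on $L$ gives an index $i$ with $t_i>0$ and $(Mt)_i\ge0$. Thus $M$ is a semimonotone matrix, and hence so is $M^T$ [14, Section 3.9].

On the other hand, $(M^T\mathbf 1)_j=-\langle u_j,v_j\rangle<0$ for every $j\in\mathcal I$. This is a contradiction. ∎

**Corollary 4.5.** *Consider safe merit functions that satisfy $cr^\beta\le\psi\le Cr^\alpha$ at the feasible pairs near the origin, with $\alpha,\beta>0$.*

(i) *A proper cone admits one with $\beta=\alpha$ if and only if it is polyhedral.*

(ii) *On every nonpolyhedral semialgebraic proper cone, in particular on every nonpolyhedral symmetric cone, the least possible value of $\beta/\alpha$ is exactly $2$.*

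**Proof.** Theorem 4.4 shows that $\psi_1$ is safe, and that $\psi_2$ is safe when $K$ is polyhedral. The lower bounds follow from Theorem 4.3 and Lemma 4.2. In (ii) we use Lemma 3.2 and scale the curved point toward the origin. ∎

For smoother merit functions we can say more. Safety forces a singular Hessian at solutions, while quadratic growth forces local minimizers even for linear problems.

**Theorem 4.6.** *Let $z_0$ be a curved point and $\psi$ a merit function.*

(i) *Suppose that $\psi$ is safe and is $C^2$ near $(a_0,b_0)$. Then for all $C^2$ maps $f,g$ with $(g(x^*),f(x^*))=(a_0,b_0)$,*
$$\dim\ker\nabla^2\Psi(x^*)\ge\operatorname{rank}(D-D^2).$$

(ii) *Suppose that, near $(a_0,b_0)$, $\psi$ is $C^3$ and $\psi\ge cr^2$. Then there is a nonempty open set of pairs $(L,q)$, with $L$ strictly positive, for which $\psi(x,Lx+q)$ has a strictly feasible stationary point with positive definite Hessian.*

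**Proof.** Use the coordinates $z=a-b$ and $\rho=\phi(a,b)$. Their inverse is $(a,b)=(\Pi(z)+\rho,\ \Pi(z)-z+\rho)$, so the change of coordinates is a local $C^3$ diffeomorphism. Write $\psi=G(z,\rho)$. Since $G\ge0$ and $G(z,0)=0$, we have $\nabla G(z,0)=0$. The matrix $Q=G_{\rho\rho}(z_0,0)$ is positive semidefinite.

*Step 1: a gradient outside $K\cup(-K)$.* Suppose that the vector $\nu$ in (3.2) satisfies $\xi:=Q\nu\ne0$. Then $\langle\xi,\nu\rangle>0$. Consider the strictly feasible pair

$$(a,b)=(a_0+\theta^2p,\ b(\theta)+\theta^2p).$$

It has $z=z_0+O(\theta)$ and $\rho=\theta\nu+O(\theta^2)$. Hence $G_\rho=\theta\xi+o(\theta)$ and $G_z=o(\theta)$, and so

$$v=-G_z+\Pi'(z)G_\rho=\theta D\xi+o(\theta).$$

Put $k_\pm=b(\pm t)+t^2p\succ0$. By (3.1) and (3.2),
$$\langle D\xi,k_\pm\rangle=\pm t\langle\xi,\nu\rangle+O(t^2).$$
Fix $t>0$ so small that these two numbers have opposite signs. For all small $\theta$, we then have $v\ne0$ and $\langle v,k\rangle=0$ for some $k$ on the fixed segment $[k_-,k_+]$.

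*Step 2: proof of* (i). In the situation of Step 1, the last case in the proof of Lemma 4.2 shows that $\psi$ is not safe. Safety therefore gives $Q(D-D^2)=0$. At $(a_0,b_0)$ we have $\nabla\psi=0$ and $\nabla^2\psi=(\phi')^TQ\phi'$. Hence $\operatorname{rank}\nabla^2\Psi(x^*)\le\operatorname{rank}Q$, which proves (i).

*Step 3: positive directions of the Hessian.* Assume the hypotheses of (ii). Then $Q$ is positive definite, so Step 1 applies to any $h$ with $\nu\ne0$. Let $H$ be the Hessian form of $\psi$ at the pair in Step 1. Describe a direction $(\dot a,\dot b)$ by $\zeta=\dot a-\dot b$ and $\eta=\dot a-\Pi'(z)\zeta$. The chain rule gives

$$H=G_{zz}(\zeta,\zeta)+2G_{z\rho}(\zeta,\eta)+G_{\rho\rho}(\eta,\eta)-\langle G_\rho,\Pi''(z)(\zeta,\zeta)\rangle.$$

The derivatives $G_{zz}$, $G_{z\rho}$ and $G_{zz\rho}$ vanish when $\rho=0$. Writing $\Gamma(\zeta)=-\langle\xi,\Pi''(z_0)(\zeta,\zeta)\rangle$, we obtain

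$$H=\langle Q\eta,\eta\rangle+\theta\,\Gamma(\zeta)+O(\theta)\|\eta\|(\|\eta\|+\|\zeta\|)+o(\theta)\|\zeta\|^2. \tag{4.3}$$

By (3.1), $\Gamma(h+sb_0)=\Gamma(h)+2s\langle\xi,\nu\rangle$. So there is $h_1$ with $\Gamma(h_1)=1$. Again by (3.1), $\Gamma(s_1h_1+s_2z_0)=s_1^2$. In particular, $h_1$ and $z_0$ are independent.

Consider the $(n+2)$-dimensional space of directions with $\zeta=s_1h_1+s_2z_0$ and $\eta$ arbitrary. Impose the constraint
$$\langle p,\dot a\rangle=\langle p,\eta+\Pi'(z)\zeta\rangle=0.$$
Since $\langle p,\Pi'(z)z_0\rangle\to\langle p,a_0\rangle>0$, the constraint gives $|s_2|\le C(|s_1|+\|\eta\|)$. For small $\theta$, (4.3) then yields

$$H\ge c\|\eta\|^2+\tfrac\theta2s_1^2-C\theta|s_1|\,\|\eta\|.$$

Thus $H$ is positive definite on this $(n+1)$-dimensional space when $\theta$ is small. Consequently $H$ is positive definite on some $n$-dimensional subspace of

$$W=\{(\dot a,\dot b):\langle p,\dot a\rangle=0,\ \langle u,\dot a\rangle+\langle v,\dot b\rangle=0\}.$$

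The vector $(0,k)$ from Step 1 belongs to $W$. For it, $\eta=\Pi'(z)k$. This stays bounded away from zero, because $\langle Dk,a_0\rangle=\langle k,a_0\rangle>0$ on $[k_-,k_+]$. By (4.3), $H$ is positive at $(0,k)$ for small $\theta$. Fix such a $\theta$.

*Step 4: construction of $L$.* By Sylvester's law of inertia, $H$ is positive definite on an $n$-dimensional subspace $V\subset W$ that contains $(0,k)$. Complete $(0,k)$ to a basis of $V$ by vectors $(d_j,y_j)$, $1\le j<n$. Since $v\ne0$, the projection of $W$ on the first factor is $p^\perp$. After a small perturbation of these vectors inside $W$, we may therefore assume that the $d_j$ form a basis of $p^\perp$.

Choose $y_n$ with $\langle u,p\rangle+\langle v,y_n\rangle=0$, and define

$$Ld_j=y_j\quad(j<n),\qquad Lp=y_n+Nk.$$

Then $L=L_0+Nk\otimes p$ for a fixed $L_0$, so $L$ is strictly positive for large $N$. Its graph is orthogonal to $(u,v)$ and converges to $V$ as $N\to\infty$.

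For large $N$ and $q=b-La$, the point $a$ is therefore stationary for $\psi(x,Lx+q)$, with positive definite Hessian. By the implicit function theorem, this persists under small changes of $(L,q)$. ∎

**Remark 4.7.** Let $K$ be a nonpolyhedral symmetric cone, and let $z_0$ be an invertible curved point as in (2.3).

The map $\phi_{FB}=a+b-(a^2+b^2)^{1/2}$ is analytic near $(a_0,b_0)$. It vanishes for $\rho=0$, and its derivative in $\rho$ there is the identity. So $\frac12\|\phi_{FB}\|^2$ is locally comparable with $r^2$, and Theorems 4.3(a) and 4.6(ii) apply to it. They also apply to $r^2$ and to the implicit Lagrangian. Both are analytic near $(a_0,b_0)$, and they are comparable with each other [15, Section 10.3].

The product $a\circ b$ has the invertible $\rho$-derivative $\eta\mapsto(a_0+b_0)\circ\eta$. Hence Theorem 4.3(a) also covers every merit function that equals $\|a\circ b\|^2$ at feasible pairs.

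For real semidefinite matrices and a strictly complementary solution of ranks $r_1$ and $r_2$, the lower bound in Theorem 4.6(i) is $r_1r_2$.

**Example 4.8.** The failure of safety for the Fischer–Burmeister function can be checked by hand. On the $2\times2$ semidefinite cone, take

$$a=\begin{pmatrix}7&1\\1&1\end{pmatrix},\qquad b=\begin{pmatrix}7&-1\\-1&1\end{pmatrix},\qquad k=\begin{pmatrix}2&-6\\-6&36\end{pmatrix}.$$

Both $a$ and $b$ are positive definite. We have $s=(a^2+b^2)^{1/2}=\operatorname{diag}(10,2)$, and $\phi_{FB}=s\circ w$ with $w=\operatorname{diag}(\frac25,0)$. The gradients of $\frac12\|\phi_{FB}\|^2$ are

$$u=(s-a)\circ w=\frac15\begin{pmatrix}6&-1\\-1&0\end{pmatrix},\qquad v=(s-b)\circ w=\frac15\begin{pmatrix}6&1\\1&0\end{pmatrix}.$$

Define the self-adjoint map

$$Lx=\begin{pmatrix}-x_{11}&x_{12}\\x_{12}&x_{22}\end{pmatrix}+\langle k,x\rangle k.$$

For $x\in K$ we have $\langle k,x\rangle-x_{11}=(1,-6)\,x\,(1,-6)^T\ge0$. Therefore

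$$\langle x,Lx\rangle=\langle k,x\rangle^2-x_{11}^2+2x_{12}^2+x_{22}^2>0\qquad(0\ne x\in K),$$

so $L$ has the Cartesian $E$-property. Since $\langle k,v\rangle=0$, we have $Lv=-u$. With $q=b-La$, the point $a$ is a strictly feasible stationary point.

## 5. Final remarks

On nonpolyhedral symmetric cones, the semimonotone stationary point theorem can be kept, but it costs exactly a square root. If a safe merit function is $O(r^2)$, the best residual estimate it can give is $r=O(\psi^{1/4})$, compared with $r=O(\psi^{1/2})$ on the orthant.

The results have two limits. The maps in the lower bounds depend on $\psi$, and we give no bound on their condition numbers. For nonpolyhedral cones without a curved point, which are necessarily not semialgebraic, we prove only that the ratio $1$ is impossible and that the ratio $2$ is attainable.

## References

[1] J. Tang, C. Ma, An application of H differentiability to generalized complementarity problems over symmetric cones, Comput. Math. Appl. 63 (2012) 14–24.

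[2] J. Faraut, A. Korányi, Analysis on Symmetric Cones, Clarendon Press, Oxford, 1994.

[3] M.S. Gowda, G. Ravindran, Algebraic univalence theorems for nonsmooth functions, J. Math. Anal. Appl. 252 (2000) 917–935.

[4] M.A. Tawhid, An application of H-differentiability to nonnegative and unrestricted generalized complementarity problems, Comput. Optim. Appl. 39 (2008) 51–74.

[5] T. De Luca, F. Facchinei, C. Kanzow, A semismooth equation approach to the solution of nonlinear complementarity problems, Math. Program. 75 (1996) 407–439.

[6] X. Chen, H. Qi, Cartesian P-property and its applications to the semidefinite linear complementarity problem, Math. Program. 106 (2006) 177–201.

[7] L. Kong, L. Tunçel, N. Xiu, Vector-valued implicit Lagrangian for symmetric cone complementarity problems, Asia-Pac. J. Oper. Res. 26 (2009) 199–233.

[8] S. Pan, J.-S. Chen, A one-parametric class of merit functions for the symmetric cone complementarity problem, J. Math. Anal. Appl. 355 (2009) 195–215.

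[9] Z.-Q. Luo, P. Tseng, A new class of merit functions for the nonlinear complementarity problem, in: Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, 1997, pp. 204–225.

[10] P. Tseng, Merit functions for semi-definite complementarity problems, Math. Program. 83 (1998) 159–185.

[11] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228–1248.

[12] G. Isac, A.B. Németh, Monotonicity of metric projections onto positive cones of ordered Euclidean spaces, Arch. Math. 46 (1986) 568–576.

[13] D. Sun, J. Sun, Löwner's operator and spectral functions in Euclidean Jordan algebras, Math. Oper. Res. 33 (2008) 421–445.

[14] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[15] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

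[16] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[17] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.
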